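\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\def\Rbb{\mathbb{R}}
\def\Cbb{\mathbb{C}}
\def\Zbb{\mathbb{Z}}
\def\ii{\mathrm{i}}
\def\hh{\mathfrak{h}}
\def\gl{\mathfrak{g}}
\def\cF{\mathcal{F}}
\def\cH{\mathcal{H}}
\def\cM{\mathcal{M}}
\def\cU{\mathcal{U}}
\def\cC{\mathcal{C}}
\def\cS{\mathcal{S}}
\def\cR{\mathcal{R}}
\def\cK{\mathcal{K}}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\Op}{Op}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{On approximate synthesis of nonlinear passive quantum stochastic systems by pure cascading}
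\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
It is known that the transfer function of a passive linear quantum stochastic system can be realized by a cascade of one-mode cavities. For a nonlinear system the transfer function gives way to a scattering operator on Fock space, and one may ask which operators a pure cascade can produce. This paper answers the question for lossless Markov components, in the sense of approximation up to a common delay on any prescribed compact set of input states. Fix one stable passive device with finite dimensional excitation sectors and a constant scattering matrix. Cascades of copies of this device, linear cavities and static linear optics approximate {\em every} unitary that fixes the vacuum and conserves photon number and energy, if and only if the device scatters two photons differently from a linear system. Two-level atoms with freely chosen frequencies and linewidths have this property even without the cavities. No direct interaction between components, feedback, time-dependent control or auxiliary channel is used. With one more channel carrying a coherent pulse, every unitary on Fock space is obtained. An example shows that the delay cannot in general be dropped. No bound on the length of the cascade is given.
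\end{abstract}

\section{Background and Motivation}

Network synthesis asks how a prescribed input-output behavior can be assembled from a small bin of components. For linear quantum stochastic systems, Nurdin, James and Doherty \cite{NJD09} gave a solution using one-mode oscillators, connected both in cascade and through direct interaction Hamiltonians. Since the direct interactions are hard to build, Nurdin \cite{Nur10} asked what can be done by cascading alone. He proved that the transfer function of every passive linear system has such a realization, completing a result of Petersen \cite{Pet11}. Nurdin, Grivopoulos and Petersen \cite{NGP16} later reached the same conclusion for generic active linear systems. All of these results concern linear dynamics; see \cite{CKS17} for a survey.

Photonic logic needs nonlinear systems, and for these the power of cascading is much less clear. A nonlinear scatterer entangles the frequencies of the photons passing through it, an effect that was long regarded as an obstacle even to a controlled phase gate \cite{Sha06,GB10}. Several schemes now overcome it for particular tasks. There are controlled phase gates based on repeated weak scattering \cite{CCS13}, on counter-propagating photons \cite{BC16,SLS22}, and on two-level emitters in a two-mode chiral waveguide \cite{LY24}, and there are photon sorters made of cascaded emitters \cite{Yan22}; see also \cite{TC23,PCMS26,DK26}. These works design specific two-photon operations. General universality theorems are known for finitely many modes on which gates are applied one after another \cite{LB99,OZ17}. They do not cover fixed devices that act on a continuum of modes, do not preserve pulse shapes, and cannot be run backwards.

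The key result of this paper, Theorem \ref{th:main}, is a characterization of the unitary operators that pure cascades can approximate, up to a delay and on compact sets of inputs. Suppose that the bin holds passive linear optics and a single stable passive device whose two-photon scattering is not linear. Then conservation of photon number and of energy are the only constraints, apart from a global phase. This holds for all photon numbers, all pulse shapes and any number of channels, including one. In particular, the theorem of \cite{Nur10} on passive systems extends, in this approximate sense, to stable nonlinear systems. We also show that two-level atoms and static optics are enough, and that a coherent pulse in one extra channel lifts the conservation laws. These are existence results for lossless components, and we do not estimate the number of components or the delay.

Three ideas are borrowed. Generating many-body Hamiltonians by commutators is the method of \cite{LB99}. Turning two-photon loss into a sign by the Zeno effect is due to Franson, Jacobs and Pittman \cite{FJP04}. Lifting a conservation law by a reference state is standard \cite{BRS07}. The main work here is to obtain the loss, the inverse of the device and a weak two-body Hamiltonian from one fixed unitary scatterer and time-invariant filters.

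The paper is arranged as follows. Section \ref{sec:prelim} fixes notation and describes passive systems and their scattering operators. Section \ref{sec:synth} defines realizability and treats linear filters. Section \ref{sec:cond} proves the characterization. Section \ref{sec:atoms} deals with two-level atoms, pumped cascades and the need for a delay, and Section \ref{sec:concl} concludes.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Notation}

We write $\ii=\sqrt{-1}$, and $^*$ for the adjoint of an operator or matrix. The one-photon space of $m$ channels is $\hh=L^2(\Rbb;\Cbb^m)$. Its elements are viewed as functions of time or of frequency, related by $f(t)=(2\pi)^{-1/2}\int e^{-\ii\omega t}f(\omega)\,d\omega$. The Fock space is $\cF=\bigoplus_{n\ge0}\cF_n$, where $\cF_n$ is the range of the symmetrizing projection $\Sym$ on $\hh^{\otimes n}$. If an operator $X$ preserves $\cF_n$, its restriction is $X_n$.

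On $\cF_n$ the photon number $N$ equals $n$, and the energy $P$ is multiplication by $E=\omega_1+\dots+\omega_n$. The unitary $T_\tau=e^{\ii\tau P}$ delays all channels by $\tau$. For $n\ge1$ let $\cM_n$ be the von Neumann algebra of bounded operators on $\cF_n$ that commute with all $T_\tau$. Its elements are the bounded measurable families of operators $X(E)$ acting on the {\em fibers} $\omega_1+\dots+\omega_n=E$. The unitaries that fix the vacuum and conserve photon number and energy form the group
\[
\cU=\{1\oplus U_1\oplus U_2\oplus\cdots:\ U_n\in\cM_n\text{ unitary}\}.
\]

A {\em filter} is a measurable function $g$ of frequency with values in the unitary $m\times m$ matrices; a scalar stands for a multiple of $I$. It defines $\Gamma(g)\in\cU$, which acts on $\cF_n$ as $g(\omega_1)\otimes\dots\otimes g(\omega_n)$. We put $X^g=\Gamma(g)X\Gamma(g)^*$. The {\em lift} $\widehat X$ of $X\in\cM_k$ is the associated $k$-body operator. On $\cF_n$ it is the sum, over all $k$-element sets of photons, of $X$ acting on that set, and so it vanishes for $n<k$. On each $\cF_n$ the lift is bounded, and it depends strongly continuously on $X$ in bounded sets.

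\subsection{The class of passive quantum stochastic systems}

An open Markov system with $m$ channels is a triple $G=(S,L,H)$ \cite{HP84,GJ09}. As in \cite{Nur10}, the scattering matrix $S$ will be a constant unitary matrix. We call $G$ {\em passive} if its Hilbert space is a sum $\bigoplus_{n\ge0}\cH_n$ of finite dimensional excitation sectors such that
\[
\cH_0=\Cbb|0\rangle,\qquad H|0\rangle=L_j|0\rangle=0,\qquad H\cH_n\subset\cH_n,\qquad L_j\cH_n\subset\cH_{n-1}.
\]
Put $A=-\ii H-\frac12\sum_jL_j^*L_j$. The system is {\em stable} if the restriction $A_n$ of $A$ to $\cH_n$ is Hurwitz for every $n\ge1$. No linearity is assumed, and $H$ may contain arbitrary excitation-preserving interactions among many atoms and modes.

The simplest examples are the {\em static} systems $(S,0,0)$, made of beam splitters and phase shifters. We also use the following one-channel systems, in which $S=1$, $\Delta\in\Rbb$, $\gamma>0$, $\chi$ is real and nonzero, $a$ is an annihilation operator and $\sigma_-$ is the lowering operator on $\Cbb^2$:
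\[
\begin{array}{lll}
\text{cavity:}& L=\sqrt\gamma\,a,& H=\Delta a^*a,\\
\text{atom:}& L=\sqrt\gamma\,\sigma_-,& H=\Delta\sigma_-^*\sigma_-,\\
\text{Kerr cavity:}& L=\sqrt\gamma\,a,& H=\Delta a^*a+\chi a^{*2}a^2.
\end{array}
\]
A system with fewer than $m$ channels is regarded as an $m$-channel system that leaves the other channels untouched.

Let $U(t,s)$ be the joint evolution of the system and the fields from time $s$ to time $t$. If $S=I$, it solves the Hudson--Parthasarathy equation
\begin{equation}
dU=\Big(\sum_jL_j\,d\mathcal A_j^*-\sum_jL_j^*\,d\mathcal A_j+A\,dt\Big)U. \label{eq:hp}
\end{equation}
The {\em scattering operator} of a stable passive system is the operator
\[
W_G=\lim_{t\to\infty}\langle0|U(t,-t)|0\rangle
\]
on $\cF$. It takes the state of the incoming field to that of the outgoing field.

The cascade of two distinct systems is the series product $G_2\triangleleft G_1=(S_2S_1,L_2+S_2L_1,H_1+H_2+\Im\{L_2^*S_2L_1\})$ \cite{GJ09}. It preserves passivity. It also preserves stability, since its operator $A$ is block triangular with respect to the excitation number of $G_1$. By the quantum It\^o rule its evolution is the product of the two evolutions, so $W_{G_2\triangleleft G_1}=W_{G_2}W_{G_1}$. In particular $W_{(S,L,H)}=W_{(I,L,H)}\Gamma(S)$, and we may take $S=I$ in the next two proofs.

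\subsection{Properties of the scattering operator}

The next two lemmas put familiar facts of waveguide scattering \cite{XRF13,XF15} in the form that we need.

\begin{lemma}
\label{lm:local}
For a stable passive system, the limit $W=W_G$ exists strongly and belongs to $\cU$. Moreover, there are numbers $\varepsilon_n(R)$, tending to $0$ as $R\to\infty$, with the following property. Let $\pi$ be a partition of $\{1,\dots,n\}$. Let $\psi\in\hh^{\otimes n}$ be symmetric within each block, and vanish unless the times of photons in different blocks differ by more than $R$. Then
\begin{equation}
\Big\|W_n\Sym\psi-\Sym\Big(\bigotimes_{b\in\pi}W_{|b|}\Big)\psi\Big\|\le\varepsilon_n(R)\|\psi\|. \label{eq:local}
\end{equation}
\end{lemma}

\begin{proof}
Equation (\ref{eq:hp}) conserves the total number of excitations. On $|0\rangle\otimes\cF_n$ its expansion in normally ordered iterated integrals \cite{Maa85} is therefore a finite sum, which we describe as follows. Given arrival times $s_1,\dots,s_n$ and channels, a {\em history} specifies the set $\mathcal I$ of absorbed photons, and an emission time $t_i>s_i$ and channel for each $i\in\mathcal I$. Emissions are labelled in the same order as absorptions. The other photons keep their times and channels. If $\tau_1<\dots<\tau_r$ lists the absorption and emission times, the amplitude of the history is
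\begin{equation}
\langle0|X_re^{A(\tau_r-\tau_{r-1})}X_{r-1}\cdots e^{A(\tau_2-\tau_1)}X_1|0\rangle, \label{eq:hist}
\end{equation}
where $X_l=-L_j^*$ for an absorption from channel $j$ and $X_l=L_j$ for an emission into it. At time $\tau$ the system holds one excitation for each $i\in\mathcal I$ with $s_i<\tau<t_i$. By stability, (\ref{eq:hist}) is bounded by $c_n\prod_{i\in\mathcal I}e^{-d_n(t_i-s_i)}$ for some $c_n,d_n>0$. Young's inequality shows that summing and integrating over histories defines a bounded operator $\widetilde W_n$ on $\hh^{\otimes n}$. It commutes with permutations and delays. The operator $\langle0|U(t,-t)|0\rangle$ retains the histories whose absorptions and emissions lie in $[-t,t]$, so it converges strongly on $\cF_n$ to $W_n=\widetilde W_n|_{\cF_n}$.

Once an input of compact support in time has passed, the system obeys the master equation $\dot\rho=A\rho+\rho A^*+\sum_jL_j\rho L_j^*$. This equation is triangular in the excitation number, and stability drives $\rho$ to the ground state. Hence $W$ is an isometry. Taking adjoints in (\ref{eq:hist}) shows that $W^*$ is conjugate, by reflection of time, to the scattering operator of $(I,-L,-H)$. That system has $A^*$ in place of $A$ and is stable. So $W^*$ is an isometry too, and $W\in\cU$.

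Finally, let $\widetilde W_n^R$ retain only the histories with $t_i-s_i\le R$ for all $i$. The same bound gives $\|\widetilde W_n-\widetilde W_n^R\|\to0$. In such a history for the given $\psi$, intervals $[s_i,t_i]$ from different blocks are disjoint. The amplitude (\ref{eq:hist}) factorizes over the connected components of the union of these intervals, because the system is in $|0\rangle$ between them. Thus $\widetilde W^R_n\psi=(\bigotimes_b\widetilde W^R_{|b|})\psi$, which gives (\ref{eq:local}).
\end{proof}

We say that $Z\in\cU$ {\em clusters} if, for all $\psi_j\in\cF_{n_j}$, $j=1,\dots,r$,
\[
Z\Sym\bigotimes_jT_{\tau_j}\psi_j-\Sym\bigotimes_jT_{\tau_j}Z\psi_j\longrightarrow0
\quad\text{as }\min_{i\ne j}|\tau_i-\tau_j|\to\infty .
\]
Approximating the $\psi_j$ by functions of compact support, we see from (\ref{eq:local}) that $W_G$ clusters. Every $\Gamma(g)$ clusters, and so does any product of operators that cluster.

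Define $C:\cH_1\to\Cbb^m$ by $(C\xi)_j=\langle0|L_j\xi\rangle$. By (\ref{eq:hist}), $W_1$ is multiplication by the rational filter
\[
u(\omega)=\big(I-C(-\ii\omega-A_1)^{-1}C^*\big)S,
\]
the {\em transfer function} of $G$. A linear passive system takes coherent inputs to coherent outputs, so for it $W=\Gamma(u)$. We call $G$ {\em two-photon nonlinear} if $W_2\ne u\otimes u$.

Parametrize the two-photon fiber of energy $E$ by $(\omega,E-\omega)$. Let $\cR$ be the set of $X\in\cM_2$ such that $X(E)$ is an integral operator whose kernel has entries that are finite sums of terms
\begin{equation}
\phi(E)\,\alpha_1(\eta)\alpha_2(E-\eta)\,\beta_1(\omega)\beta_2(E-\omega). \label{eq:rat}
\end{equation}
Here all five functions are rational and bounded on $\Rbb$, and $\phi$, $\alpha_1\alpha_2$ and $\beta_1\beta_2$ vanish at infinity. Symmetrizing a kernel preserves this form. Composing two terms (\ref{eq:rat}) produces an integral over the middle frequency. This integral is bounded in $E$ by the Cauchy--Schwarz inequality, and rational in $E$ by the residue theorem. So $\cR$ is a $*$-algebra, and its elements have finite rank on every fiber.

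\begin{lemma}
\label{lm:two}
For a stable passive system put $Y=\Gamma(u)^*W$. Then $Y_1=I$ and $Y_2=I+K$ with $K\in\cR$. As an operator on $\cF_2$, $Y_2$ has no eigenvalue other than $1$.
\end{lemma}

\begin{proof}
Compare $G$ with the linear system that has the same $A_1$ and $C$, and hence has scattering operator $\Gamma(u)$. Two-photon histories have equal amplitudes in the two systems unless they visit $\cH_2$. Up to relabelling, this means $s_1<s_2<t_1<t_2$. There the difference of the amplitudes is
\begin{equation}
\langle0|L_{k_2}e^{A_1(t_2-t_1)}\,\Phi_{k_1j_2}(t_1-s_2)\,e^{A_1(s_2-s_1)}L_{j_1}^*|0\rangle, \label{eq:diff}
\end{equation}
where $\Phi_{kj}(x)$ is the difference of the operators $L_ke^{A_2x}L_j^*$ on $\cH_1$ for the two systems. So (\ref{eq:diff}) is a finite sum of products $a(t_2-t_1)b(t_1-s_2)c(s_2-s_1)$ of decaying exponential polynomials supported on $[0,\infty)$. In frequency, such a product has the kernel $(2\pi)^{-1}\tilde a(E-\eta)\tilde b(E)\tilde c(\omega)$, where $\tilde a(\omega)=\int a(x)e^{\ii\omega x}dx$. This is of the form (\ref{eq:rat}), and multiplication by $(u\otimes u)^*$ preserves that form. Hence $K\in\cR$.

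Write $K(E)=\sum_j\phi_j(E)|x_j(E)\rangle\langle y_j(E)|$ according to (\ref{eq:rat}). The nonzero eigenvalues of $K(E)$ are those of the finite matrix $M(E)=[\phi_i(E)\langle y_i(E),x_j(E)\rangle]$, which is rational and vanishes at infinity. For $z\ne0$ the rational function $\det(z-M(E))$ is not identically zero. So $z$ is an eigenvalue of $K(E)$ for only finitely many $E$, and it is not an eigenvalue of $K$.
\end{proof}

The cavity, the atom and the Kerr cavity share the transfer function
\begin{equation}
b_{\Delta,\gamma}(\omega)=\frac{\omega-\Delta-\ii\gamma/2}{\omega-\Delta+\ii\gamma/2}. \label{eq:bl}
\end{equation}
Their functions $Le^{A_2x}L^*$ are $2\gamma e^{-(\gamma+2\ii\Delta)x}$, $0$ and $2\gamma e^{-(\gamma+2\ii\Delta+2\ii\chi)x}$, respectively. By (\ref{eq:diff}) their three operators $W_2$ are distinct. In particular, the atom and the Kerr cavity are two-photon nonlinear.

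\section{Synthesis of passive quantum stochastic systems}
\label{sec:synth}

Transfer function realizability, as studied in \cite{Nur10}, disregards the internal variables of a system and keeps its action on the fields. For a nonlinear system that action is the scattering operator. By a {\em bin} we mean a family of stable passive $m$-channel systems that includes all static systems. A {\em pure cascade} from the bin is a finite series product $G_r\triangleleft\dots\triangleleft G_1$ of independent copies of its members.

\begin{definition}
\label{df:real}
A unitary $U$ on $\cF$ is {\em realizable} from a bin if, for every compact set $\cK\subset\cF$ and every $\varepsilon>0$, there are a pure cascade $G$ from the bin and a real number $\tau$ such that
\begin{equation}
\|W_G\psi-T_\tau U\psi\|<\varepsilon\qquad\text{for all }\psi\in\cK. \label{eq:real}
\end{equation}
A stable passive system is realizable if its scattering operator is.
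\end{definition}

\begin{remark}
The cascade and the delay depend on $\cK$ and $\varepsilon$. The delay is the same for all channels, frequencies and photon numbers, so any distortion of the pulses counts as error. If (\ref{eq:real}) holds for $\psi$, it holds for every time translate of $\psi$. Thus the cascade need not know when the signal arrives.
\end{remark}

Given a bin, let $\cC$ be the closure, in the weak operator topology, of the set of operators $T_\tau W_G$ with $\tau\in\Rbb$ and $G$ a pure cascade. Multiplication is separately weakly continuous, so $\cC$ is a semigroup of contractions. Unitaries that converge weakly to a unitary converge strongly, and hence uniformly on compact sets. Therefore {\em a unitary is realizable if and only if it belongs to $\cC$}. The non-unitary elements of $\cC$ will be useful in intermediate steps. Since all elements are contractions preserving each $\cF_n$, convergence can be checked on each $\cF_n$ separately.

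The linear case is a variant of the classical approximation of unimodular functions by quotients of inner functions \cite{DR69}.

\begin{lemma}
\label{lm:filter}
If $\cC$ contains the scattering operators of all cavities, then it contains $\Gamma(g)$ for every filter $g$.
\end{lemma}

\begin{proof}
The filters with $\Gamma(g)\in\cC$ are closed under products and almost everywhere limits. They include the constants and $e^{\ii\tau\omega}I$ for all real $\tau$. Call a scalar function $\varphi$ available if $\diag(\varphi,1,\dots,1)$ is such a filter. By (\ref{eq:bl}), finite Blaschke products of the upper half-plane are available. For $\tau>0$ these include
\[
b_k(\omega)=\Big(\frac{1+\ii\tau\omega/2k}{1-\ii\tau\omega/2k}\Big)^k\longrightarrow e^{\ii\tau\omega},
\]
and $B\circ b_k$ for any finite Blaschke product $B$ of the disk. So $B(e^{\ii\tau\omega})$ is available. So is $e^{-\ii\tau\omega}$, since we may advance all channels and then delay all but the first.

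If $q$ is a polynomial of degree $d$ without zeros in the closed disk, then $z^d\,\overline{q(z)}/q(z)$ agrees on the circle with a finite Blaschke product. Hence $(\bar q/q)(e^{\ii\tau\omega})$ is available. Let $q$ tend uniformly on the disk to $e^p$, for a polynomial $p$. We obtain $e^{\ii\theta}$ for every real trigonometric polynomial $\theta$ of any period. Every bounded real measurable function is an almost everywhere limit of such $\theta$, so all unimodular functions are available. By diagonalizing its values, a filter that takes finitely many values is a product of constants and of filters $\diag(\varphi,1,\dots,1)$. Every filter is a pointwise limit of these.
\end{proof}

\section{Conditions for realizability by a pure cascade}
\label{sec:cond}

In the lemmas of this section the bin consists of the static systems, the cavities and one stable passive system $G_0$ that is two-photon nonlinear. Let $Y$ and $K\ne0$ be given by Lemma \ref{lm:two} for $G_0$. A {\em word} is a finite product of operators $Y^g$. By Lemma \ref{lm:filter}, every word $Z$ belongs to $\cC$. Moreover $Z$ clusters, $Z_1=I$, and $Z_2-I$ has finite rank on each fiber. Let
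\[
\cS=\text{the weak closure of }\{Z_2: Z\text{ is a word}\}.
\]
This is a semigroup of contractions in $\cM_2$, invariant under $X\mapsto X^g$.

The first difficulty is that a cascade offers no inverses. We show in turn that $\cS$ contains $0$, all sign multipliers and $Y_2^{-1}$. The second difficulty is that $Y$ acts in an unknown way on three or more photons. We suppress that action by spreading the photons over many time slots. Commutators then finish the proof.

We begin with a density criterion. Identify $\cF_n$ with $L^2(D_n;(\Cbb^m)^{\otimes n})$, where $D_n=\{\omega_1>\dots>\omega_n\}$, and put
\[
\Omega_n=\Big\{(\eta,\omega)\in D_n\times D_n:\ \sum_i\eta_i=\sum_i\omega_i\Big\}.
\]
A bounded matrix function $\kappa$ of bounded support on $\Omega_n$ is the fiberwise kernel of an operator $\Op(\kappa)\in\cM_n$. A {\em box} centered at $x\in\Omega_n$ is the set of points of $\Omega_n$ whose coordinates all differ from those of $x$ by less than some $\delta$. For $n\ge2$, almost every point of $\Omega_n$ has $2n$ distinct coordinates.

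\begin{lemma}
\label{lm:dense}
\textup{(a)} Let $n\ge2$, and let $\kappa$ be a continuous matrix function on $\Omega_n$ that is nonzero almost everywhere. Let $\mathcal V\subset\cM_n$ be a linear subspace. Suppose that, for almost every $x$, it contains $\Op(1_JM\kappa M')$ for all constant matrices $M,M'$ and all sufficiently small boxes $J$ centered at $x$. Then $\mathcal V$ is ultraweakly dense in $\cM_n$.

\textup{(b)} If $X\in\cR$ is nonzero, the operators $X^g$ span an ultraweakly dense subspace of $\cM_2$.
\end{lemma}

\begin{proof}
(a) An ultraweakly continuous functional on $\cM_n$ has the form $X\mapsto\int\tr(\rho(E)X(E))\,dE$, where the trace norm of $\rho(E)$ is integrable. The kernels of the $\rho(E)$ form a locally integrable matrix function $r$ on $\Omega_n$. Suppose that the functional vanishes on $\mathcal V$. Lebesgue's differentiation theorem gives $\tr(r(x)M\kappa(x)M')=0$ for almost every $x$ and all $M,M'$. Where $\kappa(x)\ne0$, the matrices $M\kappa(x)M'$ span all matrices. So $r=0$ and the functional is zero.

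(b) The kernel $\kappa$ of $X$ is continuous, rational and not identically zero, so it is nonzero almost everywhere. Let a box $J$ be given by four disjoint intervals $J_1,\dots,J_4$ for $\eta_1,\eta_2,\omega_1,\omega_2$. Let $g=z_iV_i$ on $J_i$ and $g=I$ elsewhere, with $|z_i|=1$ and $V_i$ unitary. Then $X^g$ is a Laurent polynomial in the $z_i$. Its coefficient of $z_1z_2z_3^{-1}z_4^{-1}$ lies in the span of the conjugates of $X$, and equals
\[
\Op\big(1_J(V_1\otimes V_2)\kappa(V_3\otimes V_4)^*\big).
\]
The matrices $V_1\otimes V_2$ span all matrices, so (a) applies.
\end{proof}

The next lemma says that a word can transmit single photons unchanged while scattering pairs out of any prescribed finite set of states.

\begin{lemma}
\label{lm:zero}
The zero operator belongs to $\cS$.
\end{lemma}

\begin{proof}
Let $Q$ be the orthogonal projection onto $\ker K$. By Lemma \ref{lm:two}, $Y_2$ has no eigenvectors in $(\ker K)^\perp$. By Wiener's lemma, the Ces\`aro means of $|\langle\varphi,Y_2^k\psi\rangle|^2$ tend to $0$ for $\varphi,\psi$ in that space. By separability, a subsequence of the powers $Y_2^k$ tends weakly to $Q$. So $\cS$ contains every $Q^g$.

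If orthogonal projections $Q',Q''$ lie in $\cS$, then so does the strong limit of $(Q'Q'')^k$, which projects onto the intersection of their ranges. Passing to a decreasing limit, $\cS$ contains the projection onto $\bigcap_g\ker K^g$. By Lemma \ref{lm:dense}(b), a vector in this intersection is annihilated by all of $\cM_2$, and so is zero.
\end{proof}

We now turn this effective two-photon loss into a sign, following the idea of the Zeno gate \cite{FJP04}. That gate needs a second mode, which will be supplied here by a rapidly oscillating filter.

\begin{lemma}
\label{lm:sign}
Multiplication by any measurable function $D_2\to\{1,-1\}$ belongs to $\cS$.
\end{lemma}

\begin{proof}
Put $s_\lambda(\omega)=\sgn\sin(\lambda\omega^2)$. For $E\ne0$ and integers $(k,l)\ne(0,0)$, the polynomial $k\omega^2+l(E-\omega)^2$ is not constant. By the Riemann--Lebesgue lemma and Weyl's criterion, the pair $(\lambda\omega^2,\lambda(E-\omega)^2)$ becomes equidistributed modulo $2\pi$, over each interval of $\omega$, as $\lambda\to\infty$. Hence the multiplication operators $s_\lambda(\omega_1)$, $s_\lambda(\omega_2)$ and $s_\lambda(\omega_1)s_\lambda(\omega_2)$ tend weakly to $0$ on every fiber with $E\neq0$.

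Fix a Borel set $B\subset\Rbb$ and angles $\theta_1,\dots,\theta_r$. Let $\theta_j(\omega)$ equal $\theta_j$ on $B$ and $\pi/2$ elsewhere, and let $\theta_0(\omega)=0$ everywhere. Define
\[
g_j=\exp\big(\ii s_\lambda(\omega)\theta_j(\omega)\big),\qquad F_j=g_j\otimes g_j,\qquad v_j=e(\theta_j(\omega_1))\otimes e(\theta_j(\omega_2)),
\]
where $e(\theta)=(\cos\theta,\sin\theta)^T$. Thus $F_0=I$, and $v_j$ is a function on $D_2$ whose values are unit vectors of $\Rbb^2\otimes\Rbb^2$. Since $\bar g_ig_j=\cos(\theta_j-\theta_i)+\ii s_\lambda\sin(\theta_j-\theta_i)$, the operator $F_i^*F_j$ tends weakly, on the fibers, to multiplication by $\langle v_i,v_j\rangle$.

Let $I+K_1,\dots,I+K_r$ be two-photon parts of words. Then
\[
(I+F_rK_rF_r^*)\cdots(I+F_1K_1F_1^*)\in\cS .
\]
Expand this product and let $\lambda\to\infty$. Each $K_j(E)$ is compact, so it turns weakly convergent sequences of vectors into norm convergent ones. We may therefore pass to the limit from right to left in each term, and then use dominated convergence in $E$. We find that $\cS$ contains
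\[
I+\sum_{p\ge1}\ \sum_{j_p>\dots>j_1}\langle v_0,v_{j_p}\rangle K_{j_p}\langle v_{j_p},v_{j_{p-1}}\rangle\cdots K_{j_1}\langle v_{j_1},v_0\rangle .
\]
This expression is weakly continuous in each $K_j$ separately. By Lemma \ref{lm:zero} we may let the $K_j$ tend to $-I$, one at a time. So $\cS$ contains multiplication by the scalar function
\[
f=\big\langle v_0,(I-v_rv_r^T)\cdots(I-v_1v_1^T)v_0\big\rangle .
\]
Outside $B\times B$, all of $v_1,\dots,v_r$ are orthogonal to $v_0$, and $f=1$.

On $B\times B$ the function $f$ is constant, and the $v_j$ are symmetric tensors. The symmetric tensors have the orthonormal basis
\[
x_0=e(0)^{\otimes2},\quad x_1=\tfrac1{\sqrt2}\big(e(0)\otimes e(\tfrac\pi2)+e(\tfrac\pi2)\otimes e(0)\big),\quad x_2=e(\tfrac\pi2)^{\otimes2}.
\]
The generator $\Lambda$ of the simultaneous rotation of both factors satisfies $\Lambda x_0=\sqrt2x_1$, $\Lambda x_1=\sqrt2(x_2-x_0)$ and $e^{\pi\Lambda}=I$. For a positive integer $q$, take $\delta=\pi q/r$ and $\theta_j=\pi/2+j\delta$. With $\Pi=I-x_2x_2^T$ we have $I-v_jv_j^T=e^{j\delta\Lambda}\Pi e^{-j\delta\Lambda}$. Therefore, as $r\to\infty$,
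\[
f=\langle x_0,(\Pi e^{-\delta\Lambda})^rx_0\rangle\longrightarrow\langle x_0,e^{-\pi q\,\Pi\Lambda\Pi}x_0\rangle=\cos(\sqrt2\,\pi q).
\]
As $\sqrt2$ is irrational, these numbers come arbitrarily close to $-1$. So $\cS$ contains the function $\sigma_B$ equal to $-1$ on $B\times B$ and to $1$ elsewhere.

If $B,B'$ are disjoint intervals with $B$ to the right of $B'$, then $\sigma_{B\cup B'}\sigma_B\sigma_{B'}$ equals $-1$ exactly on the rectangle $B\times B'$ of $D_2$. Products of these functions, and their almost everywhere limits, give all sign functions.
\end{proof}

\begin{lemma}
\label{lm:inverse}
The operator $Y_2^{-1}$ belongs to $\cS$. Consequently there is a nonzero self-adjoint $X\in\cR$ such that $e^{\ii tX}\in\cS$ for all real $t$.
\end{lemma}

\begin{proof}
Let $B$ be a Borel set of energies. Let $\sigma$ equal $1$ where $E\in B$, and $\sgn\sin\lambda(\omega_1-\omega_2)$ elsewhere. By Lemma \ref{lm:sign}, $\sigma Y_2\sigma\in\cS$. Since $K(E)$ is compact, this operator tends strongly, as $\lambda\to\infty$, to the one that equals $Y_2(E)$ for $E\in B$ and $I$ for $E\notin B$. Taking products and limits, $\cS$ contains the family $Y_2(E)^{k(E)}$ for every measurable function $k$ with nonnegative integer values. Each unitary $Y_2(E)$ has finite spectrum, so for $\varepsilon>0$ there is a least $k(E)\ge0$ with $\|Y_2(E)^{k(E)+1}-I\|<\varepsilon$. This choice is measurable. Letting $\varepsilon\to0$ gives $Y_2^{-1}\in\cS$.

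Let $h$ be multiplication by $(1+\omega_1^2)^{-1}+(1+\omega_2^2)^{-1}$, and put
\[
X=Y_2hY_2^{-1}-h=[K,h]\,(I+K^*)\in\cR .
\]
The kernel of $[K,h]$ is that of $K$ times a nonzero scalar rational function, so $X\ne0$. Since $e^{\ii sh}$ is the two-photon action of a filter, $\cS$ contains
\[
Y_2\,\big(e^{\ii sh}Y_2^{-1}e^{-\ii sh}\big)=I+\ii sX+O(s^2)
\]
for all real $s$. Take $s=t/r$, raise to the power $r$, and let $r\to\infty$.
\end{proof}

The next lemma carries two-photon information over to all photon numbers.

\begin{lemma}
\label{lm:dilute}
Let $X\in\cM_2$ be self-adjoint, with $e^{\ii tX}\in\cS$ for all real $t$. Then $e^{\ii t\widehat X}\in\cC$ for all real $t$.
\end{lemma}

\begin{proof}
Let $Z$ be a word. For $a>0$ consider the filter
\[
g_\lambda(\omega)=e^{\ii a\cos\lambda\omega}=\sum_{k\in\Zbb}c_ke^{\ii k\lambda\omega},\qquad c_k=\ii^kJ_k(a),
\]
where $J_k$ is the Bessel function. Here $\sum|c_k|<\infty$ and $\sum|c_k|^2=1$. Also $\mu=\max_k|c_k|^2$ tends to $0$ as $a\to\infty$, because $|J_k(a)|\le a^{-1/3}$ for all $k$ \cite{Lan00}. For $f\in\hh$ we have the absolutely convergent sum
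\[
\Gamma(g_\lambda)f^{\otimes n}=\sum_{k_1,\dots,k_n}c_{k_1}\cdots c_{k_n}\Sym\big(T_{k_1\lambda}f\otimes\dots\otimes T_{k_n\lambda}f\big).
\]
In a given term, let $\pi$ be the partition of $\{1,\dots,n\}$ by equal values of $k_i$, and let $k_b$ be the value on the block $b$. Since $Z$ clusters, it maps the symmetrized vector in that term to $\Sym\bigotimes_{b\in\pi}T_{k_b\lambda}Zf^{\otimes|b|}+o(1)$ as $\lambda\to\infty$. For $f'\in\hh$, the vector $T_{-k\lambda}g_\lambda f'$ tends weakly to $c_kf'$, and likewise for its tensor powers. Hence
\[
\big\langle\Gamma(g_\lambda)f'^{\otimes n},Z\,\Gamma(g_\lambda)f^{\otimes n}\big\rangle\longrightarrow\sum_\pi p_\pi\prod_{b\in\pi}\big\langle f'^{\otimes|b|},Zf^{\otimes|b|}\big\rangle,
\]
where $p_\pi$ is the probability that $n$ independent samples from the distribution $(|c_k|^2)$ have the pattern of coincidences $\pi$. Tensor powers span a dense subspace of $\cF_n$. So $\cC$ contains the operator $Z^{[a]}$ that acts on $\cF_n$ as $\sum_\pi p_\pi\Sym\bigotimes_{b\in\pi}Z_{|b|}$.

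A given pair of samples coincides with probability $p=\sum|c_k|^4\le\mu$. Two different pairs both coincide with probability $p^2$ or $\sum|c_k|^6$, and each of these is at most $p\mu$. As $Z_1=I$, it follows that, in norm on each $\cF_n$,
\[
Z^{[a]}=I+p\,\widehat{(Z_2-I)}+O(p\mu).
\]
Raise this to the power $\lfloor t/p\rfloor$ and let $a\to\infty$. We obtain $\exp(t\widehat{(V-I)})\in\cC$ for $V=Z_2$ and all $t\ge0$. The same holds for any unitary $V\in\cS$, since it is a strong limit of operators $Z_2$. Now take $V=e^{\pm\ii\delta X}$, replace $t$ by $t/\delta$, and let $\delta\downarrow0$.
\end{proof}

We can now prove the main result.

\begin{theorem}
\label{th:main}
Let $m\ge1$ and let $G_0$ be a stable passive $m$-channel system. Consider the bin that consists of $G_0$, all cavities and all static systems.
\begin{enumerate}
\item If $G_0$ is two-photon nonlinear, then a unitary $U$ on $\cF$ is realizable in the sense of Definition \ref{df:real} if and only if $U\in\cU$.
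\item Otherwise every realizable $U$ satisfies $U_2=U_1\otimes U_1$, and so not every element of $\cU$ is realizable.
\end{enumerate}
\end{theorem}

\begin{proof}
Every $T_\tau W_G$ lies in $\cU$, and hence so does every unitary limit of such operators. The identity $U_2=U_1\otimes U_1$ is preserved by products and strong limits, which proves part 2. It remains to show that $\cU\subset\cC$ when $G_0$ is two-photon nonlinear.

Let $\gl$ be the set of operators $X=0\oplus X_1\oplus X_2\oplus\cdots$, with $X_n\in\cM_n$ self-adjoint, such that $e^{\ii tX}\in\cC$ for all real $t$. The Lie product formulas converge in norm on each $\cF_n$. So $\gl$ is a real vector space, closed under $\ii[\cdot,\cdot]$. It is also closed under conjugation by filters, and under limits that are bounded and strong on each $\cF_n$. Put
\[
\mathcal V_n=\{X\in\cM_n:\ \widehat X\in\gl+\ii\gl\}.
\]
This subspace is closed under adjoints. The self-adjoint part of its unit ball is convex and strongly closed, hence ultraweakly closed. By the Krein--\v Smulian theorem, $\mathcal V_n$ is ultraweakly closed.

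We claim that $\mathcal V_n=\cM_n$ for all $n\ge1$. For $n=1$ this follows from Lemma \ref{lm:filter}. By Lemmas \ref{lm:inverse} and \ref{lm:dilute}, $\mathcal V_2$ contains a nonzero element of $\cR$ together with all its conjugates, so $\mathcal V_2=\cM_2$ by Lemma \ref{lm:dense}(b).

Let $n\ge3$ and assume the claim for $n-1$. For almost every point $(\eta^0,\omega^0)$ of $\Omega_n$, its $2n$ coordinates and the number $\nu^0=\omega_1^0+\omega_2^0-\eta_1^0$ are distinct. Take intervals of half-length $\delta$ centered at the coordinates, and one of half-length $3\delta$ centered at $\nu^0$, with $\delta$ so small that all are disjoint. Fix channels $j_1,\dots,j_n$ and $k_1,\dots,k_n$. In terms of the annihilation densities $\mathsf b_j(\omega)$, with $[\mathsf b_j(\omega),\mathsf b_k^*(\eta)]=\delta_{jk}\delta(\omega-\eta)$, put
\begin{align*}
\widehat X&=\int\delta(\eta_1+\nu-\omega_1-\omega_2)\,\mathsf b^*_{k_1}(\eta_1)\,\mathsf b^*_1(\nu)\,\mathsf b_{j_1}(\omega_1)\,\mathsf b_{j_2}(\omega_2),\\
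\widehat{X'}&=\int\delta\Big(\sum_{i\ge2}\eta_i-\nu-\sum_{i\ge3}\omega_i\Big)\prod_{i\ge2}\mathsf b^*_{k_i}(\eta_i)\ \mathsf b_1(\nu)\prod_{i\ge3}\mathsf b_{j_i}(\omega_i),
\end{align*}
where each variable is integrated over its own interval. These are the lifts of operators $X\in\cM_2$ and $X'\in\cM_{n-1}$ with bounded kernels of bounded support, so both lie in $\gl+\ii\gl$. As the intervals are disjoint, the only factors that fail to commute are $\mathsf b_1(\nu)$ and $\mathsf b_1^*(\nu)$. Moreover $\omega_1+\omega_2-\eta_1$ always lies in the interval of $\nu$. Therefore
\[
[\widehat{X'},\widehat X]=\int\delta\Big(\sum_i\eta_i-\sum_i\omega_i\Big)\prod_{i=1}^n\mathsf b^*_{k_i}(\eta_i)\prod_{i=1}^n\mathsf b_{j_i}(\omega_i).
\]
This is the lift of a nonzero multiple of $\Op(1_JM)$, where $J$ is the box of size $\delta$ centered at $(\eta^0,\omega^0)$ and $M$ is the matrix unit given by the channels. Lemma \ref{lm:dense}(a), with $\kappa=I$, proves the claim.

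Finally let $U\in\cU$, and write $U_n=e^{\ii X_n}$ with $X_n\in\cM_n$ self-adjoint. Choose self-adjoint $X^{(n)}\in\cM_n$ recursively so that $\sum_{k\le n}\widehat{X^{(k)}}$ equals $X_n$ on $\cF_n$. Then $\exp(\ii\sum_{k\le n}\widehat{X^{(k)}})$ belongs to $\cC$ and agrees with $U$ on $\cF_0,\dots,\cF_n$. Letting $n\to\infty$ gives $U\in\cC$.
\end{proof}

Together with Lemma \ref{lm:local}, the theorem gives the nonlinear counterpart of \cite[Theorem 7]{Nur10}.

\begin{corollary}
\label{cl:passive}
Let $G_0$ be a stable passive two-photon nonlinear system with at most $m$ channels, for instance one atom or one Kerr cavity with fixed parameters. Then every stable passive $m$-channel system is realizable, in the sense of Definition \ref{df:real}, by pure cascades of copies of $G_0$, cavities and static systems.
\end{corollary}

\section{Cascades of two-level atoms}
\label{sec:atoms}

In this section we show that the cavities can be dispensed with. The {\em atomic bin} consists of the static systems and the atoms, with arbitrary $\Delta\in\Rbb$ and $\gamma>0$. We first obtain dispersion of either sign.

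\begin{lemma}
\label{lm:disp}
For the atomic bin, $\Gamma(e^{\ii\lambda\omega^2})\in\cC$ for all real $\lambda$.
\end{lemma}

\begin{proof}
Consider one channel, fix $\Delta$, and let $W^\gamma$ be the scattering operator of the atom of linewidth $\gamma$. Let $h$ be multiplication by $(\omega-\Delta)^{-1}$. Since $C_c^\infty(\Rbb)$ is a core for $\ii\,d/dt-\Delta$, its image $\mathcal D$ under that operator is a core for the inverse operator $h$. The vectors $\psi=f^{\otimes n}$ with $f\in\mathcal D$ therefore span a core for the self-adjoint second quantization $\widehat h$ \cite[Section VIII.10]{RS80}.

Expand $W^\gamma\psi$ in histories, with $f$ supported in $[-T,T]$. The history without absorption gives $\psi$. Those with one absorption give the lift of $b_{\Delta,\gamma}-1=-\ii\gamma/(\omega-\Delta+\ii\gamma/2)$ applied to $\psi$. By dominated convergence this is $-\ii\gamma\widehat h\psi+o(\gamma)$. Now consider $k\ge2$ absorptions. The atom holds at most one excitation, so all emissions but the last occur in $[-T,T]$. If the last occurs at time $t$, the amplitude is at most $\gamma^k\min(1,e^{-\gamma(t-T)/2})$. These histories thus contribute a vector of norm $O(\gamma^{k-1/2})=o(\gamma)$. Hence $(W^\gamma-I)\psi/\gamma\to-\ii\widehat h\psi$ on a core.

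Chernoff's product formula \cite[Section III.5]{EN00} states that contractions with this property satisfy $(W^{c/r})^r\to e^{-\ii c\widehat h}$ strongly, for every $c>0$. Doing this in each channel, we get $\Gamma(e^{\ii c/(\Delta-\omega)})\in\cC$. Now
\[
\frac c{\Delta-\omega}=\frac c\Delta+\frac{c\,\omega}{\Delta^2}+\frac{c\,\omega^2}{\Delta^2(\Delta-\omega)} .
\]
The first two terms are removed by a static system and an operator $T_\tau$. Take $\Delta$ with the sign of $\lambda$, put $c=\lambda\Delta^3$, and let $|\Delta|\to\infty$. The last term tends to $\lambda\omega^2$.
\end{proof}

\begin{theorem}
\label{th:atoms}
For every $m\ge1$, the unitaries realizable from the atomic bin, in the sense of Definition \ref{df:real}, are exactly the elements of $\cU$. In particular, every stable passive system is realizable from this bin.
\end{theorem}

\begin{proof}
Let $W$ and $u$ belong to an atom. For a Schwartz function $f$, the pulse $f_\lambda=e^{\ii\lambda\omega^2}f$ is bounded in time by $O(|\lambda|^{-1/2})$; this is the dispersive estimate for the free Schr\"odinger equation. For fixed $R$, the part of $f_\lambda^{\otimes n}$ in which two photons are within time $R$ of each other therefore tends to $0$ in norm. Apply (\ref{eq:local}) to the remaining part, with the partition into singletons. Letting $\lambda\to\infty$ and then $R\to\infty$ gives $(W-\Gamma(u))f_\lambda^{\otimes n}\to0$. Hence
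\[
\Gamma(e^{-\ii\lambda\omega^2})\,W\,\Gamma(e^{\ii\lambda\omega^2})\longrightarrow\Gamma(u)\quad\text{strongly}.
\]
The limit is the scattering operator of the cavity with the same $\Delta$ and $\gamma$. By Lemma \ref{lm:disp}, $\cC$ thus contains the scattering operators of all cavities. It also contains that of an atom, and Theorem \ref{th:main} gives the result.
\end{proof}

Active operations need a source of photons and a time reference. A single laser pulse provides both, by the reference frame construction reviewed in \cite{BRS07}.

\begin{corollary}
\label{cl:pump}
Let $U$ be any unitary on the Fock space $\cF$ of $m$ channels, let $\cK\subset\cF$ be compact, and let $\varepsilon>0$. There are a coherent state $\beta$ of one additional channel, a pure cascade $G$ of atoms and static systems on $m+1$ channels, and $\tau\in\Rbb$ such that
\[
\|W_G(\psi\otimes\beta)-T_\tau(U\psi\otimes\beta)\|<\varepsilon\qquad\text{for all }\psi\in\cK .
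\]
\end{corollary}

\begin{proof}
In this proof $\cU$, $\cM_n$ and $\cC$ refer to $m+1$ channels. By Theorem \ref{th:atoms}, $\cC$ is the weak closure of $\cU$. Let $U',U''\in\cU$, and let $B\subset\Rbb$ be a periodic set of density $\theta$. The element of $\cU$ equal to $U'$ at energies in $B$ and to $U''$ at all others tends weakly to $\theta U'+(1-\theta)U''$ as the period tends to $0$. So $\cC$ is convex. By the Russo--Dye theorem \cite{RD66}, the unit ball of a unital $C^*$-algebra is the closed convex hull of its unitaries. Hence $\cC$ contains every contraction $1\oplus V_1\oplus V_2\oplus\cdots$ with $V_n\in\cM_n$.

Let $\beta$ be the coherent state of mean photon number $\mu$ in a mode $f$ for which $|f(\omega)|^2$ is the standard normal density. The energy distribution of $f^{\otimes n}$ is the centered normal density $p_n$ of variance $n$. Define a partial isometry $\mathcal J$ from $L^2(\Zbb\times\Rbb)$ to the Fock space of the extra channel by
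\[
\mathcal J\varphi=\sum_{n\ge1}\varphi(n,P)\,p_n(P)^{-1/2}f^{\otimes n}.
\]
It intertwines the coordinates $(n,E)$ with the photon number and energy of that channel. Put $\varphi_\mu(n,E)=(e^{-\mu}\mu^np_n(E)/n!)^{1/2}$ for $n\ge1$, and $\varphi_\mu=0$ for $n\le0$. Then $\|\mathcal J\varphi_\mu-\beta\|=e^{-\mu/2}$. As $\mu\to\infty$ the Poisson and normal distributions spread out, and $\|\varphi_\mu(\cdot-y)-\varphi_\mu\|\to0$ for each fixed $y\in\Zbb\times\Rbb$.

On $\cF\otimes L^2(\Zbb\times\Rbb)$ let $\Xi$ be the unitary that translates the second factor by the value of $(N,P)$ in the first. Then $\Xi^*(U\otimes I)\Xi$ commutes with $N+n$ and with $P+E$. So the contraction
\[
V=(I\otimes\mathcal J)\,\Xi^*(U\otimes I)\,\Xi\,(I\otimes\mathcal J)^*+|\mathrm{vac}\rangle\langle\mathrm{vac}|
\]
belongs to $\cC$. By dominated convergence, $(\Xi-I)(\psi\otimes\varphi_\mu)\to0$ for every $\psi\in\cF$. Applying this to $\psi$ and to $U\psi$, we get $\langle U\psi\otimes\beta,V(\psi\otimes\beta)\rangle\to\|\psi\|^2$.

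Given finitely many $\psi$, choose $\mu$ large and then $T_{-\tau}W_G$ weakly close to $V$. Since $T_{-\tau}W_G$ is unitary, the inequality follows for these $\psi$. Both of its terms are isometric in $\psi$, so a finite net of $\cK$ suffices.
\end{proof}

\begin{example}
The following operators lie in $\cU$, and so are realizable by atoms and static systems without a pump.
\begin{enumerate}
\item The ideal Kerr gate $e^{\ii\theta N(N-1)}$ on a single channel.
\item The controlled sign $(-1)^{N'N''}$, where $N'$ and $N''$ count the photons in two channels.
\item A photon number sorter. For $1\le n\le m$ let it act on $\cF_n$ by exchanging channels $1$ and $n$, and let it be the identity on the other sectors. It sends the $n$-photon component of a pulse in channel $1$ to channel $n$, with its wave function unchanged.
\end{enumerate}
One may take for $\cK$ all normalized states with a bounded number of photons in finitely many given pulse shapes. The pulses need not be narrow in frequency. By Theorem \ref{th:main}, the same gates can be made from cavities and copies of one Kerr cavity, however small its nonzero $\chi$ may be.
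\end{example}

The linear synthesis of \cite{Nur10} needs no delay. Our last result shows that the delay cannot be left out of Corollary \ref{cl:passive} or Theorem \ref{th:atoms}, even when the target is a one-mode system.

\begin{proposition}
\label{pr:delay}
Let $m=1$. The scattering operator of a Kerr cavity is not a strong limit of scattering operators of pure cascades of atoms, cavities and static systems.
\end{proposition}

\begin{proof}
We first show that, for any stable passive one-channel system and any unit vector $f\in\hh$,
\begin{equation}
\|(W_2-u\otimes u)(f\otimes f)\|^2\le16\,\|f-uf\|. \label{eq:store}
\end{equation}
Identify $\cF_2$ with $L^2(\{s_1<s_2\})$. By (\ref{eq:diff}), the operator $W_2-u\otimes u$ vanishes on the kernel of the map $\Theta:\cF_2\to L^2(\Rbb;\cH_1)$ given by
\[
(\Theta\psi)(s_2)=\int_{-\infty}^{s_2}e^{A_1(s_2-s_1)}C^*\psi(s_1,s_2)\,ds_1 .
\]
From $A_1+A_1^*=-C^*C$ we get $\int_0^\infty e^{A_1x}C^*Ce^{A_1^*x}dx=I$, so $\Theta\Theta^*=I$. Hence $\|(W_2-u\otimes u)\psi\|\le2\|\Theta\psi\|$. For $\psi=f\otimes f$ we have $\|\Theta\psi\|^2=2\int|f(s)|^2\|\xi(s)\|^2ds$, where $\xi(s)\in\cH_1$ is the amplitude stored at time $s$ under the one-photon input $f$. Conservation of probability gives
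\[
\|\xi(s)\|^2=\int_{-\infty}^s\big(|f(t)|^2-|(uf)(t)|^2\big)dt\le2\|f-uf\|,
\]
and (\ref{eq:store}) follows.

Suppose that the scattering operators of a sequence of cascades converge strongly to that of the Kerr cavity with parameters $\Delta,\gamma,\chi$. Their transfer functions are finite Blaschke products. By the Poisson formula these converge to $b_{\Delta,\gamma}$ locally uniformly in the upper half-plane. By Hurwitz's theorem, the $j$th cascade has a component $G_j$ whose parameters tend to $(\Delta,\gamma)$. Passing to a subsequence, the $G_j$ are all atoms or all cavities. Write the cascade as $G_j''\triangleleft G_j\triangleleft G_j'$, and let $u_j''$ and $u_j'$ be the transfer functions of the outer parts.

Fix a point $z\ne\Delta+\ii\gamma/2$ of the upper half-plane. Then $u_j'(z)u_j''(z)\to1$, and both factors have modulus at most $1$. After moving a constant phase from $G'_j$ to $G_j''$, both tend to $1$. The integral of $|u_j'-1|^2$ against the Poisson kernel at $z$ equals $2-2\Re\{u_j'(z)\}$. So $u'_j\to1$ strongly on $\hh$, and likewise $u_j''\to1$. By (\ref{eq:store}), the scattering operators of $G_j'$ and $G_j''$ tend strongly to $I$ on $\cF_2$. By (\ref{eq:hist}), that of $G_j$ converges on $\cF_2$ to the one of the atom or the cavity with parameters $(\Delta,\gamma)$. Neither agrees on $\cF_2$ with the Kerr cavity, as noted after (\ref{eq:bl}). This is a contradiction.
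\end{proof}

\section{Conclusions}
\label{sec:concl}

We have determined the unitary operators that pure cascades can approximate, up to a delay and on compact sets of inputs, when passive linear optics is supplemented by one stable passive device that is nonlinear on two photons. They are all the unitaries that fix the vacuum and conserve photon number and energy. Two-level atoms and static optics give the same class, and a coherent pulse in an extra channel extends it to all unitaries. In this approximate sense, direct interactions between components add nothing to the input-output behavior attainable with passive systems, although doing without them can cost a delay. The proofs use repeated limits and assume lossless components. How the length of the cascade and its delay must grow with the accuracy remains open.

\end{document}
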